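# Exact minimax exponents in a single-index model with endogenous variables and a random design density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the index of a single-index instrumental regression can be estimated. The joint density of covariates and instruments is drawn once from a smooth Gaussian series on the product of a ball and a cube. The link ranges over a weighted Sobolev ball of order $s\ge2$ and stays away from the constants. For almost every such density the minimax risk is $n^{-\kappa+o(1)}$, with an explicit $\kappa$. In an isotropic family, $\kappa=1/2$ if there are at least two instruments. With one instrument,
$$\kappa=\frac{s+\beta/(1+\lambda)}{2(s+\beta)},$$
where $\beta$ is the degree of ill-posedness and $\lambda$ is the ratio of the length scales of the density in the instrument and in the covariates. A constant that affects no order of smoothness therefore changes the exponent. The minimax exponent of the link does not depend on it.

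**Key Words:** Endogeneity; ill-posed inverse problem; irregular identification; minimax lower bound; random matrix; single-index model.

**Running Title:** Minimax exponents under endogeneity

## 1 Introduction

This paper is about the best accuracy with which the coefficients of a single-index regression can be estimated when the covariates are endogenous. We observe $n$ independent copies of $(W,X,Y)$, where
$$Y=h(X^t\vartheta)+U,\qquad \mathbb E(U|W)=0. \tag{1}$$
Here $X$ has dimension $k\ge2$, the instrument $W$ has dimension $q\ge1$, and both $h$ and $\vartheta$ are unknown.

Birke, Van Bellegem & Van Keilegom (2016), henceforth BVV, estimate $\vartheta$ by Tikhonov regularization and give conditions for $\sqrt n$-asymptotic normality. Their condition (A.6)(b) requires a matrix $\Sigma$ to be positive definite. This matrix is built from the part of a weight function that is orthogonal to the range of
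$$T_\vartheta:h\mapsto \mathbb E\big(h(X^t\vartheta)|W=\cdot\big)f_W(\cdot),$$
so the range must not be dense. No restriction is placed on $q$, and their simulation and application both use one instrument. We ask whether the parametric rate survives without this condition, and what replaces it if it does not.

An answer for one specially built law of $(X,W)$ could be an accident of the construction. We therefore draw the density of $(X,W)$, called the *design*, from a Gaussian series. We then hold it fixed and compute the minimax exponent for almost every draw.

As an illustration, take two covariates, one instrument and $s=2$. Let each coefficient of the design with frequency $j$ in $w$ and degree $l$ in $x$ have variance $(\lambda j+l)^{-9}$. Changing $\lambda$ changes these variances only by bounded factors. Nevertheless, up to factors $n^{o(1)}$, the minimax risk for $\vartheta$ is $n^{-5/12}$ if $\lambda=1/3$, $n^{-1/3}$ if $\lambda=1$, and $n^{-1/4}$ if $\lambda=3$.

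The closest earlier work besides BVV is Chen et al. (2014, Section 4.2). They show that nonsingular information in (1) requires the law of $W$ given the index to be incomplete, and they leave the singular case aside. The theory of Ai & Chen (2003) also concerns the nonsingular case. For irregular parameters, Chen & Pouzo (2015) give inference methods, and Escanciano (2022) derives impossibility results from a generalized information. Graham & Rotnitzky (2026) study the local stability of $\sqrt n$-inference for functionals of ill-posed problems.

Minimax rates in nonparametric instrumental regression are given by Hall & Horowitz (2005) and Chen & Reiss (2011), and for functionals by Breunig & Johannes (2016). These papers assume a relation between the operator and a smoothness scale, and their exponents depend on orders of decay alone. Here that relation has to be derived, and the exponent solves an integral equation involving the whole variance profile. We know of no published minimax rate for $\vartheta$ in the singular case. The idea of studying typical operators comes from Chen et al. (2014) and Andrews (2017), who use it for identification.

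Our proofs rescale the rows and columns of the matrix of $T_\vartheta$, in the spirit of Sinkhorn (1964). We then apply a theorem of Bandeira, Boedihardjo & van Handel (2023) to the rescaled matrix. One rescaling lemma gives the upper bound, and its transpose gives the lower bound.

Section 2 defines the designs and the estimator. Section 3 states the results, Section 4 evaluates the exponent for isotropic designs, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and estimation

Let $\mu$ be the uniform probability on the unit ball of $\mathbb R^k$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. Let $\mathcal V_l$ be the space of polynomials of degree at most $l$ that are orthogonal to all polynomials of lower degree. Fix an orthonormal basis $(\phi_{lm})_m$ of $\mathcal V_l$. Let $\psi_0=1,\psi_1,\dots$ be the orthonormal tensor cosine basis on $[0,1]^q$, ordered by frequency.

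Given variances $S_{jl}>0$ and independent standard normal variables $\xi_{jlm}$, put
$$f(x,w)=1+\sum_{j,l\ge1}\sum_m S_{jl}^{1/2}\,\xi_{jlm}\,\phi_{lm}(x)\psi_j(w). \tag{2}$$
A design is a draw of (2) conditioned on $f>0$. It serves as the density of $(X,W)$ with respect to $\mu\otimes dw$, and both its marginals are uniform. The law of $f$ is invariant under rotations of $x$, so it favors no index direction.

We normalize the index to unit length. Fix $\tau\in(0,1)$ and let
$$\Theta=\{\theta:|\theta|=1,\ \theta_1\ge\tau\},\qquad \Theta'=\{\theta:|\theta|=1,\ \theta_1\ge\tau/2\}.$$
Differences, derivatives and segments in $\theta$ refer to the coordinates $(\theta_2,\dots,\theta_k)$. The normalization $\theta_1=1$ of BVV gives the same rates.

The law of $X^t\theta$ does not depend on $\theta$. Let $p_0,p_1,\dots$ be its orthonormal (Gegenbauer) polynomials. For $h=\sum_lh_lp_l$, put $\|h\|_r^2=\sum_l(1\vee l)^{2r}h_l^2$. Fix $s\ge2$ and $R>1$, and define
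$$\mathcal H=\Big\{h:\ \|h\|_s\le R,\ \ \sum_{l\ge1}h_l^2\ge1\Big\}.$$
The second constraint excludes nearly constant links, which say almost nothing about $\vartheta$.

Fix $\sigma>0$. For $\mathcal N\subset\Theta\times\mathcal H$, the minimax risk under the design $f$ is
$$\mathcal R_n(f,\mathcal N)=\inf_{\tilde\theta}\ \sup\ \mathbb E|\tilde\theta-\vartheta|.$$
The supremum is over $(\vartheta,h)\in\mathcal N$ and over all laws with design $f$ that satisfy (1) and $\mathbb E(U^2|W)\le\sigma^2$. The infimum includes estimators that use $f$.

Our own estimator does not use $f$. It is a weighted sieve minimum distance estimator in the sense of Ai & Chen (2003). Given integers $L,J$ and weights $\omega_0,\dots,\omega_J$, let
$$M_n(\theta,h)=\Big(\frac1n\sum_{i=1}^n\psi_j(W_i)\{Y_i-h(X_i^t\theta)\}\Big)_{0\le j\le J},\qquad \|y\|_\omega^2=\sum_{j=0}^J\omega_j^2y_j^2 .$$
Write $\mathcal H_L$ for the space of all polynomials of degree at most $L$, and set
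$$(\widehat\theta,\widehat h)=\arg\min_{\Theta'\times\mathcal H_L}\|M_n(\theta,h)\|_\omega. \tag{3}$$
If there is no minimizer, take any fixed value.

## 3 Asymptotic results

We make two assumptions on the variances.

**(D.1)** $S_{jl}\asymp(j^a+l^b)^{-2}$, where $a,b>0$ and $1/a+(k+1)/b<1$.

**(D.2)** If $a=b$, then $S_{jl}=K(j,l)$, where $K$ is positive and continuous on $[0,\infty)^2\setminus\{0\}$ and homogeneous of degree $-2a$.

Put $\beta=(a\vee b)-1/2$. Let $u_*=0$ if $a<b$, and $u_*=\beta$ if $a>b$. If $a=b$, let $u_*$ be the solution in $(0,\beta)$ of
$$I(2u)=I(2u-1),\qquad I(v)=\int_0^\infty t^vK(t,1)\,dt. \tag{4}$$
The solution exists and is unique, because $\int_0^\infty(t-1)t^{2u-1}K(t,1)dt$ increases strictly and continuously from $-\infty$ to $\infty$ on $(0,\beta)$. In all cases define
$$\kappa=\frac12-\frac{u_*}{2(s+\beta)}.$$

For a given $\epsilon>0$, the estimator is tuned as follows.

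**(D.3)** $L=\lceil n^{1/(2s+2\beta)}\rceil$, $J=\lceil L\log L\rceil$ and $\omega_0=1$. For $j\ge1$, with $\Lambda=\sqrt{\log L}$, the weight $\omega_j$ is proportional to
$$\omega(j)=\begin{cases}j^a,&a>b,\\ j^u\exp\{2a\Lambda(1-j^{-1/\Lambda})\},&a\le b,\end{cases} \tag{5}$$
and $\sum_{j=1}^J\omega_j^2S_{j1}=1$. Here $u=0$ if $a<b$. If $a=b$, then $u$ is fixed with $u_*<u<\beta\wedge(u_*+\epsilon/2)$.

**Remark 1** Under (D.1) the series (2) converges uniformly almost surely, and $f>0$ has positive probability (Lemma 1). By the Stone–Weierstrass theorem, every positive continuous density with uniform marginals lies in the support of the design law. The results are thus not confined to designs close to independence. Every function in the Sobolev space of BVV on $[-1,1]$ has $\|h\|_2<\infty$, but our norm is weaker than theirs near the endpoints.

**Theorem 1.** *Assume (D.1)–(D.2). Fix $\vartheta$ in the interior of $\Theta$, and fix $h^\circ$ with $\|h^\circ\|_s<R$ and $\sum_{l\ge1}(h^\circ_l)^2>1$. For almost every design $f$ the following hold.*

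*(i) For every $\epsilon>0$ and every neighborhood $\mathcal N$ of $(\vartheta,h^\circ)$ in the metric $|\cdot|+\|\cdot\|_s$,*
$$\mathcal R_n(f,\mathcal N)\ge n^{-\kappa-\epsilon}\quad\text{for all large }n.$$

*(ii) If $a\ge b$, the range of $T_\vartheta$ is dense in $L_2([0,1]^q)$.*

**Theorem 2.** *Assume (D.1)–(D.3). For almost every design and all large $n$, the estimator (3) satisfies*
$$\sup\mathbb E|\widehat\theta-\vartheta|\le n^{-\kappa+\epsilon},$$
*where the supremum is the one in $\mathcal R_n(f,\Theta\times\mathcal H)$. Hence, under (D.1)–(D.2),*
$$\mathcal R_n(f,\Theta\times\mathcal H)=n^{-\kappa+o(1)}\quad\text{for almost every design.}$$

When $a=b$, the exponent $\kappa$ depends on the shape of $K$. The exponent for the link does not.

**Theorem 3.** *Assume (D.1)–(D.2) with $a=b$. For almost every design, the minimax risk for $h$ over the same class, with loss $\|\cdot\|_0$, is $n^{-s/(2s+2\beta+1)+o(1)}$.*

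This is the classical rate for ill-posedness of degree $\beta$ (Chen & Reiss 2011), which explains our name for $\beta$.

**Remark 2** Let $a\ge b$. Theorem 2 shows that $\vartheta$ is identified, whatever the number of covariates. By Theorem 1(ii), however, $\Sigma=0$ for every weight function, so condition (A.6)(b) of BVV fails. By Theorem 1(i), no estimator then attains the parametric rate locally uniformly, even if the design is known. The case $a\ge b$ can occur for every $q$.

**Remark 3** Equation (4) has a simple interpretation. Multiply row $j$ of the matrix of $T_\vartheta$ by $j^u$, and column $l$ by $l^{\beta-u}$. The variances in a distant column then add up to about $I(2u)$, and those in a distant row to about $I(2u-1)$. For $u<u_*$ the matrix behaves like a wide one, and a change of link can imitate a change of index. For $u>u_*$ it behaves like a tall one, and the two changes can be separated. The cost is that the weights amplify the noise by $L^u$.

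## 4 Application to isotropic designs

The function $\psi_j$ has frequency of order $j^{1/q}$. The choice
$$S_{jl}=(\lambda j^{1/q}+l)^{-2b},\qquad \lambda>0,\quad b>q+k+1, \tag{6}$$
therefore gives the same order of smoothness in $w$ and in $x$. A large $\lambda$ means that the design varies slowly in $w$ relative to $x$.

**Corollary 1.** *Under (6), for almost every design, $\mathcal R_n(f,\Theta\times\mathcal H)=n^{-\kappa+o(1)}$, where $\beta=b-1/2$ and*
$$\kappa=\frac12\quad\text{if }q\ge2,\qquad\qquad \kappa=\frac{s+\beta/(1+\lambda)}{2(s+\beta)}\quad\text{if }q=1.$$

Indeed, (D.1)–(D.2) hold with $a=b/q$. For $q=1$ we have $I(v)=\lambda^{-v-1}\mathrm{Beta}(v+1,2\beta-v)$, so
$$\frac{I(2u)}{I(2u-1)}=\frac{u}{\lambda(\beta-u)}\qquad\text{and}\qquad u_*=\frac{\lambda\beta}{1+\lambda}.$$

As $\lambda$ varies with $s$ and $\beta$ fixed, $\kappa$ takes every value strictly between $s/(2s+2\beta)$ and $1/2$. The example in the Introduction has $b=9/2$.

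For the Matérn profile $K(j,l)=(\lambda^2j^2+l^2)^{-b}$, equation (4) becomes
$$\mathrm{Beta}(u+\tfrac12,\beta-u)=\lambda\,\mathrm{Beta}(u,\beta+\tfrac12-u).$$
Again the exponent moves with $\lambda$.

## 5 Conclusions

For almost every design (2) satisfying (D.1)–(D.2), the minimax exponent of the index is $1/2$ exactly when $a<b$. In the isotropic family this means two or more instruments, however many covariates there are. With one instrument the index remains estimable at a polynomial rate, but orders of smoothness and ill-posedness do not determine that rate.

The bounds match up to factors $n^{o(1)}$. In particular, we do not prove an exact $\sqrt n$ rate or a limit law when $a<b$. The estimator uses $s$ and the variances $S_{jl}$, and adaptation to them remains open. Finally, the results concern almost every design and do not decide the rate at a prescribed one, such as the simulation design of BVV.

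## Appendix: Proofs

Almost sure statements are proved under the unconditioned law of (2). They remain true given $f>0$. The constants $c,C>0$ never depend on $n$, $L$ or the parameter, and in the proofs of the theorems they may depend on $f$. We write $\lessapprox$ for an inequality up to a factor $C(\log n)^C$.

A centered Gaussian vector $G$ in a Hilbert space satisfies
$$\mathrm P\big(\|G\|^2>z\,\mathbb E\|G\|^2\big)\le\sqrt2\,e^{-z/4}, \tag{7}$$
by the inequalities of Jensen and Markov.

Put $p_{l,\theta}(x)=p_l(x^t\theta)$. The use of these ridge polynomials goes back to Logan & Shepp (1975).

**Lemma 1.** *Let $l\ge1$ and $\theta,\vartheta\in\Theta'$.*

1. *$p_{l,\theta}$ is a unit vector of $\mathcal V_l$. Its $\theta$-derivatives lie in $\mathcal V_l$ and satisfy $\|\partial^\alpha p_{l,\theta}\|_\mu\le C_\alpha l^{|\alpha|}$.*
2. *$\inf_{z\in\mathbb R}\|p_{l,\vartheta}-zp_{l,\theta}\|_\mu\ge c_l|\theta-\vartheta|$ for some $c_l>0$.*
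3. *$\|\phi\|_\infty\le Cl^{(k+1)/2}\|\phi\|_\mu$ for $\phi\in\mathcal V_l$.*
4. *Under (D.1), the series (2) converges uniformly almost surely, and $\mathrm P(f>0)>0$.*

**Proof.** 1. Under $\mu$, the conditional mean of a polynomial given $x^t\theta$ is a polynomial in $x^t\theta$ of no higher degree. Hence $p_{l,\theta}\in\mathcal V_l$. Write $p_{l,\theta}$ as the image of a fixed element of $\mathcal V_l$ under a rotation that depends smoothly on $\theta$. A derivative of order $r$ is then a combination, with bounded coefficients, of products of at most $r$ generators $x_i\partial_{x_{i'}}-x_{i'}\partial_{x_i}$ applied to $p_{l,\theta}$. Each generator is skew-adjoint on $\mathcal V_l$, with eigenvalues of modulus at most $l$.

2. Write $\vartheta=\theta\cos t+\theta^\perp\sin t$, where $t$ is bounded away from $\pi$, and put $y_1=x^t\theta$ and $y_2=x^t\theta^\perp$. The coefficients of $y_1^{l-1}y_2$ and $y_2^l$ in $p_{l,\vartheta}-zp_{l,\theta}$ are fixed nonzero multiples of $\cos^{l-1}t\,\sin t$ and $\sin^lt$. One of them is at least $c_l|\sin t|$ in modulus. Equivalence of norms in finite dimension gives the claim.

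3. This is the Nikol'skii inequality for the ball (Ditzian & Prymak 2016).

4. Since $\dim\mathcal V_l\le Cl^{k-1}$, the $(j,l)$ term of (2) has expected supremum at most $CS_{jl}^{1/2}l^k$. This is summable by (D.1). A centered Gaussian law on a separable Banach space charges every ball around zero. □

The next lemma is the source of the exponent. For a given $L$, take $J$ and $\omega_j$ from (D.3), and put
$$N=\lfloor e^{\Lambda/2}\rfloor,\qquad \pi_l^2=\sum_{j=1}^J\omega_j^2S_{jl},\qquad v_{jl}=\omega_j^2S_{jl}/\pi_l^2 .$$
Then $\pi_1=1$, and every column of $(v_{jl})$ sums to one. Note that $N$ grows faster than any power of $\log L$.

**Lemma 2.** *Assume (D.2) and $S_{jl}\asymp(j^a+l^b)^{-2}$ with $a,b>1$. There is $\delta>0$ such that, for large $L$ and all $1\le j\le J$ and $1\le l\le L$:*

1. *$v_{jl}\le C/N$ and $\sum_{l'\le L}v_{jl'}\le1-\delta$;*
2. *$cl^{-b}\le\pi_l\le C$ and $\pi_l\ge c\,\omega_JJ^{-\beta}$;*
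3. *$\omega_1\le\dots\le\omega_J\le L^{u_*+\epsilon}$ and $\pi_l\ge L^{-\epsilon}l^{u_*-\beta}$;*
4. *$\omega_j^2S_{jl'}\le C\omega_J^2L^{-2\beta-1}$ for all $l'>L$.*

**Proof.** We work with the unnormalized weights $\omega_j=\omega(j)$, and divide $\omega_j$ and $\pi_l$ by $\pi_1$ at the end. This does not affect $v_{jl}$.

Put $\chi(t)=t\omega'(t)/\omega(t)$ for $t\ge1$. Then $\chi=a$ if $a>b$, and $\chi(t)=u+2at^{-1/\Lambda}$ otherwise. In both cases $0\le\chi\le3a$. Keeping only the terms $m/2\le j\le m$ in $\pi_l^2$ gives
$$\pi_l^2\ge c\,m\,\omega_m^2S_{ml},\qquad 1\le m\le J. \tag{8}$$
Part 2 follows from $cl^{-2b}S_{j1}\le S_{jl}\le CS_{j1}$ and from (8) with $m=J$.

*The case $a>b$.* Here $\omega_j^2S_{jl'}\le C$ for all $l'$, and $\pi_l^2\asymp J$. So $v_{jl}\le C/J$, and the row sums are at most $CL/J\to0$. Parts 3 and 4 follow from $\omega_J=J^{\beta+1/2}$.

*Bounds for $a\le b$.* We have $t^u\le\omega(t)\le t^ue^{2a\Lambda}$. Since $2u<2a-1$, it follows that $c\le\pi_1\le Ce^{2a\Lambda}=L^{o(1)}$. Also, (8) with $m=l$ gives $\pi_l\ge cl^{u-\beta}$. This proves part 3. Part 4 holds because $S_{jl'}\le CL^{-2b}$.

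On $[1,N]$ we have $\chi\ge2ae^{-1/2}\ge a$. As $j^a/(j^a+l^b)$ increases with $j$, we get $\omega_j^2S_{jl}\le C\omega_N^2S_{Nl}$ for $j\le N$. Then (8) with $m=j\vee N$ yields
$$v_{jl}\le C/(j\vee N). \tag{9}$$
Only the row sums remain.

*Row sums for $a<b$.* Let $m_l=J\wedge\lfloor l^{b/a}\rfloor$. For $j\le m_l$ we have $S_{jl}\asymp S_{m_ll}$, so (8) gives $v_{jl}\le C/m_l$. For $j>m_l$ the same bound follows from (9). Each row sum is therefore at most
$$C\sum_{l\ge1}(N\vee l^{b/a})^{-1}+CL/J\to0.$$

*Row sums for $a=b$.* By (8) with $m=l$, and since $\chi\ge u>0$,
$$v_{jl}\le Cj^{2u}l^{-1-2u},\qquad j\le l\le L. \tag{10}$$
Let $j=j_L$ maximize the row sum. Take a subsequence along which this maximum tends to its upper limit. After passing to a further subsequence, one of three situations occurs.

If $j$ is bounded, the row sum tends to zero by (9), (10) and dominated convergence. If $j/L\to\infty$, it tends to zero by (9).

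In the remaining situation $j\to\infty$, $J/j\to\infty$ and $\chi(j)\to\bar u\ge u$. Since $\Lambda\to\infty$, we have $\omega(tj)/\omega(j)\to t^{\bar u}$ locally uniformly in $t>0$. Fix $y>0$ and let $l=\lceil yj\rceil$. By homogeneity,
$$jv_{jl}=\frac{K(1,l/j)}{j^{-1}\sum_{i\le J}(\omega_i/\omega_j)^2K(i/j,l/j)}.$$
By Fatou's lemma, the lower limit of the denominator is at least
$$\int_0^\infty t^{2\bar u}K(t,y)\,dt=y^{2\bar u-2\beta}I(2\bar u).$$
The row sum equals $\int_0^{L/j}jv_{j,\lceil yj\rceil}\,dy$. By (9) and (10) the integrand is at most $C(1\wedge y^{-1-2u})$, so the reverse Fatou lemma applies. If $\bar u\ge\beta$, then $I(2\bar u)=\infty$ and the limit is zero. Otherwise the limit is at most
$$\frac{\int_0^\infty y^{2\beta-2\bar u}K(1,y)\,dy}{I(2\bar u)}=\frac{I(2\bar u-1)}{I(2\bar u)}<1.$$
The equality uses the substitution $y=1/t$, and the inequality uses $\bar u>u_*$. □

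The transposed array $(S_{lj})$ also satisfies the hypotheses of Lemma 2. It has the same $\beta$, and its critical value is $\beta-u_*$. For $a=b$ this follows from $\int_0^\infty t^vK(1,t)dt=I(2\beta-1-v)$.

We now quote Theorem 2.1 of Bandeira et al. (2023). Let $H=A_0+\sum_ig_iA_i$, with self-adjoint $d\times d$ matrices $A_i$ and independent standard normal $g_i$. Let $H_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma_H^2=\|\sum_{i\ge1}A_i^2\|$, and let $v_H^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within
$$C\{(v_H\sigma_H)^{1/2}(\log d)^{3/4}+v_Ht\} \tag{11}$$
of the spectrum of $H_{\rm free}$, where $C$ is universal. (Their parameter $\sigma_*$ has been bounded by $v_H$.) The following consequence is of a kind they also derive.

**Lemma 3.** *Fix $C_0,\delta>0$. Let $B$ have at most $L^{C_0}$ rows and columns. Suppose its entries are independent centered Gaussians with variances at most $C_0/N$, and that the variances in each row and each column sum to at most one. For large $L$, with probability at least $1-e^{-\sqrt N}$, we have $\|B\|\le3$. If the column sums equal one and the row sums are at most $1-\delta$, then on the same event $|By|\ge\delta|y|/4$ for all $y$.*

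**Proof.** Realize the semicircular variables as $\ell_{jl}+\ell_{jl}^*$, where the $\ell_{jl}$ are creation operators on the full Fock space. These are isometries with orthogonal ranges. Split $B_{\rm free}=B_1+B_2$ accordingly. Then $B_1^*B_1$ is the diagonal matrix of column sums, and $B_2B_2^*$ is the diagonal matrix of row sums. Hence $\|B_{\rm free}\|\le2$. In the second case $B_{\rm free}$ is bounded below by $1-\sqrt{1-\delta}\ge\delta/2$.

Let
$$H=\begin{pmatrix}-\mathrm{Id}&B\\B^t&0\end{pmatrix}.$$
By the Schur complement, $z\ne-1$ is in the spectrum of $H$ if and only if $z(1+z)$ is in the spectrum of $B^tB$. The same holds for the free operators. In particular, neither $H$ nor $H_{\rm free}$ has spectrum in $(-1,0)$.

We have $\sigma_H\le1$ and $v_H^2\le2C_0/N$, so (11) with $t=N^{1/4}$ tends to zero. Every eigenvalue of $B^tB$ is therefore within $o(1)$ of the spectrum of $B_{\rm free}^*B_{\rm free}$. □

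We identify functions of $w$ with their coefficients in the basis $(\psi_j)$. For $\phi=\sum_l\phi_l$ with $\phi_l\in\mathcal V_l$, the function $T\phi=\mathbb E(\phi(X)|W=\cdot)$ has coefficients
$$(T\phi)_0=\int\phi\,d\mu,\qquad (T\phi)_j=\sum_{l\ge1}S_{jl}^{1/2}\xi_j(\phi_l),\qquad \xi_j(\phi_l)=\sum_m\xi_{jlm}\langle\phi_l,\phi_{lm}\rangle .$$
Thus $T_\theta h=T(\sum_lh_lp_{l,\theta})$. For fixed $\theta$, the variables $\xi_j(p_{l,\theta})$ are independent and standard normal.

Put $\pi_0=1$. For polynomials of degree at most $L$, let $\|\phi\|_\pi^2=\sum_l\pi_l^2\|\phi_l\|_\mu^2$ and $\|h\|_\pi^2=\sum_l\pi_l^2h_l^2$. We write $h_{\le l}$ and $h_{>l}$ for the two parts of the expansion of $h$. Let $l_0=\lceil\log L\rceil$ and
$$\mathcal E_\theta=\bigoplus_{l\le l_0}\mathcal V_l\ \oplus\ \mathrm{span}\{p_{l,\theta}:l_0<l\le L\}.$$

**Lemma 4.** *Assume (D.1)–(D.2). Almost surely, for all large $L$ and all $\theta\in\Theta'$:*

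1. *$\|T\phi\|_\omega\ge c\|\phi\|_\pi$ for all $\phi\in\mathcal E_\theta$;*
2. *$\|\partial^\alpha T_\theta h\|_\omega^2\le C\sum_l(1\vee l)^{2|\alpha|}\pi_l^2h_l^2$ for all $h\in\mathcal H_L$ and $|\alpha|\le2$;*
3. *$\|T_\theta h_{>L}\|_\omega\le C\omega_JL^{-\beta-s}\sqrt{\log L}\,\|h\|_s$ for all $h$.*

**Proof.** The constants form a separate block of $T$, so we consider only $j,l\ge1$. The variable $\Xi=\sum_{j,l,m}j^{-2}l^{-k-1}\xi_{jlm}^2$ has finite mean, and
$$|\xi_j(\phi)|\le\Xi^{1/2}j\,l^{(k+1)/2}\|\phi\|_\mu,\qquad\phi\in\mathcal V_l. \tag{12}$$

First fix $\theta$. For part 1, use the basis of $\mathcal E_\theta$ formed by the $\phi_{lm}/\pi_l$ with $l\le l_0$ and the $p_{l,\theta}/\pi_l$ with $l>l_0$. Multiply row $j$ of the matrix of $T$ by $\omega_j$. The entries are then independent with variances $v_{jl}$, where the first $l_0$ columns of $(v_{jl})$ are repeated. The row sums are at most $1-\delta+Cl_0^k/N\le1-\delta/2$, so Lemma 3 applies.

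For part 2, apply Lemma 3 to the entries
$$\omega_jS_{jl}^{1/2}\xi_j(\partial^\alpha p_{l,\theta})\big/\big(C_\alpha l^{|\alpha|}\pi_l\big).$$
By Lemma 1 they are independent, with variances at most $v_{jl}$.

For part 3, let $r=2\beta+2s+4$, and consider the entries $\omega_jS_{jl}^{1/2}l^{-s}\xi_j(p_{l,\theta})$ with $j\le J$ and $l>L$. Divide those with $l\le L^r$ by $C\omega_JL^{-\beta-s}\sqrt{J/L}$. By Lemma 2(4) their variances become at most $J^{-1}(L/l)^{2s}$, so Lemma 3 applies. By (12) and $b>k+1$, the entries with $l>L^r$ have sum of squares at most
$$C\,\Xi\,\omega_J^2J^3L^{-r}=o(\omega_J^2L^{-2\beta-2s}),$$
uniformly in $\theta$.

By (12) and Lemmas 1 and 2, all the finite matrices above are Lipschitz in $\theta$ with constant $\Xi^{1/2}L^{C_1}$, for some $C_1$. Take a net of $\Theta'$ with mesh $L^{-C_1-1}$. Its size is polynomial in $L$, whereas $e^{-\sqrt N}$ decays faster than any power of $L$. A union bound and the Borel–Cantelli lemma finish the proof. □

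For pairs $\eta=(\theta,h)$ we use the norm $\|\eta\|^2=|\theta|^2+\|h\|_\pi^2$.

**Proposition 1.** *Assume (D.1)–(D.2). Almost surely, for all large $L$, the following holds. For every $(\vartheta,h^\circ)\in\Theta\times\mathcal H$ and every $\eta=(\theta,h)\in\Theta'\times\mathcal H_L$, with $g=h^\circ_{\le L}$ and $\eta^\circ=(\vartheta,g)$,*
$$\|T_\theta h-T_\vartheta g\|_\omega\ge c\|\eta-\eta^\circ\|.$$

**Proof.** The function $\phi(x)=h(x^t\theta)-g_{\le l_0}(x^t\vartheta)-g_{>l_0}(x^t\theta)$ lies in $\mathcal E_\theta$, and
$$T_\theta h-T_\vartheta g=T\phi+(T_\theta-T_\vartheta)g_{>l_0}.$$
By Lemma 4(2), the last term has norm at most $C|\theta-\vartheta|\,\|g_{>l_0}\|_1\le C|\theta-\vartheta|/l_0$.

The definition of $\mathcal H$ provides an index $1\le l\le C$ with $|g_l|\ge c$. By Lemmas 1(2) and 2(2),
$$\|\phi\|_\pi\ge\pi_l\|h_lp_{l,\theta}-g_lp_{l,\vartheta}\|_\mu\ge c|\theta-\vartheta|.$$
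Since $l_0\to\infty$, Lemma 4(1) gives $\|T_\theta h-T_\vartheta g\|_\omega\ge c|\theta-\vartheta|$. Finally, by Lemma 4(1) and (2),
$$c\|h-g\|_\pi\le\|T_\theta(h-g)\|_\omega\le\|T_\theta h-T_\vartheta g\|_\omega+C|\theta-\vartheta|.\qquad\square$$

**Proof of Theorem 1.** It suffices to treat a sequence of values of $\epsilon$ tending to zero. Take $L,J$ from (D.3). Choose a nonrandom $\theta\in\Theta$ with
$$|\theta-\vartheta|=t_n:=L^{u_*-\beta-s-5\epsilon}\asymp n^{-\kappa}L^{-5\epsilon}.$$
By Lemma 1(1), $\|h^\circ(\cdot^t\theta)-h^\circ(\cdot^t\vartheta)\|_\mu\le Ct_n$. We shall construct $\Delta$ such that $\phi(x)=(h^\circ+\Delta)(x^t\vartheta)-h^\circ(x^t\theta)$ satisfies, almost surely,
$$\|\Delta\|_s\to0,\qquad\|\phi\|_\mu\to0,\qquad n\|T\phi\|_{L_2}^2\to0. \tag{13}$$

If $a<b$, take $\Delta=0$. Then (13) holds because $T$ is bounded and $t_n=o(n^{-1/2})$.

Let $a\ge b$. Lemma 2 for the transposed array gives weights $\omega'_l$ for $l\le J$ and $\pi'_j$ for $j\le L$, with
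$$\omega'_l\le L^{\beta-u_*+\epsilon},\qquad\pi'_j\ge L^{-\epsilon}j^{-u_*}.$$
Consider the $L\times J$ matrix $B=\big(S_{jl}^{1/2}\xi_j(p_{l,\vartheta})\,\omega'_l/\pi'_j\big)$. Lemma 3 applies to $B^t$. So almost surely, for large $L$, the Moore–Penrose inverse $B^+$ is a right inverse of $B$ with norm at most $C$.

For $d\in\mathbb R^L$, set $y=B^+(d_j/\pi'_j)_j$ and $\Delta=\sum_{l=1}^J\omega'_ly_lp_l$. Then
$$(T_\vartheta\Delta)_j=d_j\quad(1\le j\le L),\qquad\|\Delta\|_0\le CL^{\beta-u_*+2\epsilon}\Big(\sum_{j\le L}j^{2u_*}d_j^2\Big)^{1/2}. \tag{14}$$

Take $d_j=(T_\theta h^\circ-T_\vartheta h^\circ)_j$. Since $S_{jl}\le Cj^{-2\beta-1}$, these are centered Gaussians with variances at most $Ct_n^2j^{-2\beta-1}$. Apply (7) with $z=\log^2n$ and the Borel–Cantelli lemma. As $u_*\le\beta$, we obtain $\sum_{j\le L}j^{2u_*}d_j^2\lessapprox t_n^2$. Hence, for large $n$,
$$\|\Delta\|_0\le L^{-s-2\epsilon},\qquad\|\Delta\|_s\le J^sL^{-s-2\epsilon}\to0,\qquad\|\phi\|_\mu\le CL^{-s-2\epsilon}.$$

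By construction $(T\phi)_j=0$ for $0\le j\le L$. Moreover, $\phi$ depends only on the variables $\xi_{jlm}$ with $j\le L$. Given these, the remaining coefficients of $T\phi$ form a centered Gaussian vector with expected squared norm at most $CL^{-2\beta}\|\phi\|_\mu^2$. Another use of (7) gives $\|T\phi\|_{L_2}\lessapprox L^{-\beta-s-2\epsilon}$. This proves (13).

Now fix a design for which (13) holds. Let $Z\sim N(0,\sigma^2/2)$ be independent of $(X,W)$, and consider the two laws given by
$$Y=h^\circ(X^t\theta)+Z\qquad\text{and}\qquad Y=h^\circ(X^t\theta)+T\phi(W)+Z.$$
The first satisfies (1) with parameter $(\theta,h^\circ)$. The second satisfies (1) with parameter $(\vartheta,h^\circ+\Delta)$ and error $U=Z-\phi(X)+T\phi(W)$. This error has $\mathbb E(U|W)=0$ and
$$\mathbb E(U^2|W)\le\sigma^2/2+\|f\|_\infty\|\phi\|_\mu^2.$$
For large $n$, both laws are admissible and both parameters lie in $\mathcal N$. The Kullback–Leibler divergence between the two samples is $n\|T\phi\|_{L_2}^2/\sigma^2\to0$. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) gives $\mathcal R_n(f,\mathcal N)\ge ct_n$. Since $\epsilon$ is arbitrary, (i) follows.

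For (ii), fix $i\ge1$ and let $d$ be the $i$th unit vector in (14). The same conditioning argument gives $\|T_\vartheta\Delta-\psi_i\|_{L_2}\lessapprox L^{-u_*+2\epsilon}$. This tends to zero for $\epsilon<u_*/2$. Also $T_\vartheta1=\psi_0$. □

**Proof of Theorem 2.** Fix a design for which Lemma 4 and Proposition 1 hold. Let $(\vartheta,h^\circ)$ be the true parameter, and keep the notation of Proposition 1. Put $\rho=\omega_Jn^{-1/2}$. The normalization in (D.3) gives $\omega_0\le C\omega_J$. By Lemma 2(2) and $\pi_0=\pi_1=1$,
$$\rho\lessapprox L^{-s}\pi_l\quad(0\le l\le L),\qquad\text{and in particular}\quad\rho\lessapprox L^{-2}. \tag{15}$$

*Step 1: the empirical operator.* Let $\widehat T_\theta$ have entries $n^{-1}\sum_i\psi_j(W_i)p_l(X_i^t\theta)$, and let $E_\theta=\widehat T_\theta-T_\theta$. Let $|\alpha|\le1$. By Lemma 1, the variables $\psi_j(W)\partial^\alpha p_{l,\theta}(X)/(1\vee l)^{|\alpha|}$ have bounded variance and are bounded by $CL^{(k+1)/2}\le Cn^{1/4}$. Their Lipschitz constants in $\theta$ are polynomial in $n$.

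Bernstein's inequality on a net therefore gives an event $A_n$, of probability at least $1-1/n$, on which
$$|(\partial^\alpha E_\theta)_{jl}|\lessapprox(1\vee l)^{|\alpha|}n^{-1/2}\qquad\text{for all }\theta\in\Theta',\ j\le J,\ l\le L.$$
On $A_n$ we thus have $\|\partial^\alpha E_\theta h\|_\omega\lessapprox\rho\sqrt L\sum_l(1\vee l)^{|\alpha|}|h_l|$ for $h\in\mathcal H_L$. By (15), $s\ge2$ and the Cauchy–Schwarz inequality,
$$\|\partial^\alpha E_\theta h\|_\omega\lessapprox L^{|\alpha|-1}\|h\|_\pi,\qquad\|\partial^\alpha E_\theta g\|_\omega\lessapprox L^{-3/2}. \tag{16}$$

*Step 2: the noise.* Let $\zeta=M_n(\eta^\circ)$. Its mean is $T_\vartheta h^\circ_{>L}$, whose $\omega$-norm is $\lessapprox\rho$ by Lemma 4(3). The variable $U+h^\circ_{>L}(X^t\vartheta)$ has bounded second moment given $W$, and the $\psi_j(W)$ are orthonormal. So the covariance matrix of $\zeta$ has norm at most $C/n$. Consequently, for every nonrandom $y$,
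$$\mathbb E\|\zeta\|_\omega^2\lessapprox L\rho^2,\qquad\mathbb E\langle y,\zeta\rangle_\omega^2\lessapprox\rho^2\|y\|_\omega^2. \tag{17}$$

*Step 3: a first bound.* We have
$$M_n(\eta^\circ)-M_n(\eta)=(T_\theta h-T_\vartheta g)+E_\theta(h-g)+(E_\theta-E_\vartheta)g.$$
By Proposition 1 and (16), this has norm at least $c\|\eta-\eta^\circ\|$ on $A_n$. Hence the minimizer $\widehat\eta=(\widehat\theta,\widehat h)$ exists on $A_n$. Since $\|M_n(\widehat\eta)\|_\omega\le\|\zeta\|_\omega$,
$$\|\widehat\eta-\eta^\circ\|\le C\|\zeta\|_\omega. \tag{18}$$
For $\widehat\theta$ this bound is too large by a factor $\sqrt L$, which the next step removes.

*Step 4: linearization.* Define $\Gamma(v,\Delta)=\partial_vT_\vartheta\,g+T_\vartheta\Delta$ on $\mathbb R^{k-1}\times\mathcal H_L$. Lemma 4(2) bounds $\Gamma$ above. Letting $\eta\to\eta^\circ$ in Proposition 1 bounds it below. Both bounds are uniform in $n$ and in the parameter.

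Let $\widehat\Gamma_\eta$ be the derivative of $-M_n$ at $\eta$. Then $(\widehat\Gamma_\eta-\Gamma)(v,\Delta)$ equals
$$(T_\theta-T_\vartheta)\Delta+\partial_vT_\theta(h-g)+(\partial_vT_\theta-\partial_vT_\vartheta)g+E_\theta\Delta+\partial_vE_\theta(h-g)+\partial_vE_\theta\,g.$$
Bound the first three terms by Lemma 4(2), using $\|g\|_2\le R$, and the others by (16). This gives, on $A_n$,
$$\|\widehat\Gamma_\eta-\Gamma\|\lessapprox L^{-1}+L\|\eta-\eta^\circ\|. \tag{19}$$

Put $r_n=L^{-1}\|\zeta\|_\omega+L\|\zeta\|_\omega^2$. Integrating along the segment from $\eta^\circ$ to $\widehat\eta$ and using (18) and (19), we get
$$\|M_n(\widehat\eta)-\zeta+\Gamma(\widehat\eta-\eta^\circ)\|_\omega\lessapprox r_n.$$
If $\widehat\theta$ is interior to $\Theta'$, then $\widehat\Gamma_{\widehat\eta}^*M_n(\widehat\eta)=0$, and so $\|\Gamma^*M_n(\widehat\eta)\|\lessapprox r_n$. It follows that
$$\|\widehat\eta-\eta^\circ-(\Gamma^*\Gamma)^{-1}\Gamma^*\zeta\|\lessapprox r_n. \tag{20}$$
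If $\widehat\theta$ is on the boundary of $\Theta'$, then (18) forces $\|\zeta\|_\omega\ge c$, and (20) follows from (18) directly.

Each $\theta$-coordinate of $(\Gamma^*\Gamma)^{-1}\Gamma^*\zeta$ has the form $\langle y,\zeta\rangle_\omega$, with $y$ nonrandom and $\|y\|_\omega\le C$. By (17) and (15),
$$\mathbb E|\widehat\theta-\vartheta|\lessapprox\rho+L^{-1/2}\rho+L^2\rho^2+n^{-1}\lessapprox\rho.$$
By Lemma 2(3), $\rho\le n^{-1/2}L^{u_*+\epsilon}\le Cn^{-\kappa}L^\epsilon$. All bounds are uniform over the class, which proves the first claim. The second follows from the first and Theorem 1(i), on letting $\epsilon\to0$ along a sequence. □

**Proof of Theorem 3.** For the upper bound, use (3) with $L=\lceil n^{1/(2s+2\beta+1)}\rceil$, and project $\widehat h$ on the ball $\|h\|_0\le R$. The bounds (15), (16) and (18) remain valid. The argument of Step 2 now gives
$$\mathbb E\|\zeta\|_\omega\lessapprox\omega_J\big(\sqrt{L/n}+L^{-\beta-s}\big)\lessapprox\omega_JL^{-\beta-s}.$$
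By Lemma 2(2), $\|h\|_0\lessapprox\omega_J^{-1}L^\beta\|h\|_\pi$ on $\mathcal H_L$. Since $\|h^\circ-g\|_0\le RL^{-s}$, the risk is $\lessapprox L^{-s}$.

For the lower bound, fix $(\vartheta,h^\circ)$ as in Theorem 1 and take $L=\lceil n^{(1+\epsilon)/(2s+2\beta+1)}\rceil$. For signs $\nu_l$ and a small constant $c$, put
$$\Delta_\nu=cL^{-s-1/2}\sum_{L<l\le2L}\nu_lp_l,\qquad Y=h^\circ(X^t\vartheta)+T_\vartheta\Delta_\nu(W)+Z.$$
As in the proof of Theorem 1, these laws are admissible for large $n$, with links $h^\circ+\Delta_\nu$.

Since $a=b$, we have $\sum_jS_{jl}\le Cl^{-2\beta}$. By (7), almost surely $\|T_\vartheta p_l\|_{L_2}^2\le Cl^{-2\beta}\log^2l$ for all large $l$. Two samples whose signs differ in one place therefore have divergence $\lessapprox nL^{-2s-2\beta-1}\to0$. By Assouad's lemma (Tsybakov 2009, Chapter 2), every estimator of the signs makes at least $cL$ errors in expectation under some $\nu$.

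An estimator of the link whose nearest sign vector has $m$ errors incurs a loss of at least $cL^{-s-1/2}\sqrt m\ge cL^{-s-1}m$. The minimax risk is thus at least $cL^{-s}$. Letting $\epsilon\to0$ completes the proof. □
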